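# Nearly Optimal Constants for $l_p$ Minimization from Fourier Measurements with a Random Partially Known Support

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compressed sensing with partially known support minimizes the $l_p$ quasi-norm, $0<p\le1$, outside a given set $T$ of $s$ indices. Its error bound, with $k$ further significant entries allowed, contains a noise constant and a compressibility constant. Lower bounds are proved for both. They apply to every decoder that works with one $M\times N$ matrix for at least half of the sets $T$. The compressibility constant is at least of order $M^{p/2}k^{1-p/2}/(M-s+1)$. For unit norm tight frames with $N\ge4M$, the noise amplification is at least of order $M/(M-s+1)$.

Random partial Fourier matrices attain both bounds up to powers of $\log N$. This holds with high probability when $T$ is uniformly random and $s+Ak\log^9N\le M\le c_0N$, where $A$ and $c_0$ are absolute constants. Under the same conditions, every signal with at most $k$ nonzero entries outside $T$ is recovered exactly from noiseless data. Each known index therefore costs exactly one Fourier measurement.

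**Key words:** Compressed sensing, partially known support, $l_p$ minimization, Fourier measurements, restricted isometry property, lower bounds

# CHAPTER 1. INTRODUCTION

Many acquisition devices measure Fourier coefficients of a signal, and the acquisition time grows with their number. Often the positions of most of the large entries of the signal are available to the decoder, for instance from an earlier frame. One would like to pay a single measurement for each known position, and to pay logarithmic factors only for the unknown ones.

Let $y=\Phi x+e$, where $\Phi$ is an $M\times N$ matrix and $\|e\|_2\le\epsilon$. Given a set $T$ of size $s$ and $0<p\le1$, consider the program

$$\min\|\hat x_{T^c}\|_p^p\quad\text{subject to}\quad\|y-\Phi\hat x\|_2\le\epsilon. \tag{1.1}$$

Under a restricted isometry condition of order larger than $s$, İnce [1, 2] proved the bound

$$\|\hat x-x\|_2^p\le C\epsilon^p+D\,\frac{\|r-r_k\|_p^p}{k^{1-p/2}}. \tag{1.2}$$

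Here $r=x-x_T$, and $r_k$ is a best $k$-term approximation of $r$. The case of interest is $k\ll s$. This work asks how close $M$ can come to $s$, and what happens to $C$ and $D$ on the way.

## 1.1 Motivation and Outline

Chapter 2 reviews earlier results. For Gaussian matrices, $s+O(k\log N)$ measurements give exact recovery. The guarantees known to us for Fourier matrices multiply $s$ by logarithmic factors.

Chapter 3 proves lower bounds on $C$ and $D$ that hold for every decoder.

Chapter 4 shows that random Fourier measurements attain these bounds up to logarithms, when $T$ is uniformly random, $M\le c_0N$ and $M-s\ge Ak\log^9N$. For $k\le s$, the necessary and sufficient overhead in this setting is as follows, up to powers of $\log N$.

| Requirement | Overhead $M-s$ |
|---|---|
| Exact recovery | $k$ |
| Bounded compressibility constant $D$ | $s^{p/2}k^{1-p/2}$ |

Chapter 5 concludes. A deviation inequality is proved in Appendix A.

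# CHAPTER 2. COMPRESSED SENSING WITH PARTIALLY KNOWN SUPPORT

## 2.1 Earlier Results

Von Borries et al. [3] used a known part of the support to save Fourier measurements. Vaswani and Lu [4] studied (1.1) with $p=1$ and no noise. Jacques [5] proved (1.2) for $p=1$. The nonconvex case is the following theorem, in which $\delta_j$ is the restricted isometry constant of order $j$.

**Theorem 2.1.1.** [1, Theorem 3.4.1] *Let $a>1$ with $ak$ an integer. If*

$$\delta_{s+(a+1)k}+a^{1/2-1/p}\big(\delta_{s+(a+1)k}^2+\delta_{2ak}^2\big)^{1/2}<1,$$

*then the solutions of (1.1) obey (1.2), with $C$ and $D$ depending only on $a$, $p$ and these two isometry constants.*

Rudelson and Vershynin [6], Bourgain [7], and Haviv and Regev [8] estimated the isometry constants of random partial Fourier matrices. The last of these results verifies the hypothesis with $O((s+k)\log^2(s+k)\log N)$ rows. Even for one fixed signal, the bound of Candès, Romberg and Tao [9] is $O((s+k)\log N)$.

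Wang and Yin [10] showed that $s+O(k\log N)$ Gaussian measurements give exact recovery for a fixed $T$. Related Gaussian bounds are due to Mansour and Saab [11] and to Bandeira, Scheinberg and Vicente [12]. The latter authors project away the known columns and ask for the restricted isometry property (RIP) of what remains, and that reduction is used here. A projected Gaussian matrix is again Gaussian, but Fourier matrices have no such invariance.

Tropp [13] proved that a random set of about $M/\log N$ columns of an incoherent tight frame is well conditioned. Farrell [14] found the limiting spectrum of random Fourier submatrices of proportional size. Neither result controls the remaining columns when $s/M\to1$.

## 2.2 Notations and Symbols

Throughout, $L=\log N$ and $k\ge1$. A solution of (1.1) means a global minimizer. The columns of $\Phi$ are $\phi_j$, and $\Pi_T$ is the orthogonal projection onto the orthogonal complement of $\{\phi_j:j\in T\}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Constants in $O(\cdot)$ are absolute, and for matrices this symbol refers to the spectral norm.

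Let $G$ be a finite abelian group of order $N$, and let $\Omega$ be a set of $M$ characters of $G$. The *partial Fourier matrix* is

$$\Phi=M^{-1/2}\big(\omega(j)\big)_{\omega\in\Omega,\,j\in G}. \tag{2.1}$$

This covers the discrete Fourier transform in every dimension and the Walsh–Hadamard transform. The columns have norm one, and $\Phi\Phi^*=(N/M)I$.

## 2.3 Concentration Inequalities

Freedman's inequality [15] states the following. If real martingale differences satisfy $|\xi_u|\le\alpha$, and their conditional variances sum to at most $V$, then

$$\Pr\Big(\Big|\sum\xi_u\Big|\ge z\Big)\le2\exp\Big(-\frac{z^2}{2V+2\alpha z/3}\Big). \tag{2.2}$$

Thus the sum is $O(\sqrt{VL}+\alpha L)$ except with probability $N^{-10}$. Complex sums are split into real and imaginary parts.

The matrix Azuma inequality [16, Theorem 7.1] states that Hermitian $N\times N$ martingale differences with $\|\Xi_u\|\le\alpha_u$ satisfy

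$$\Pr\Big(\Big\|\sum\Xi_u\Big\|\ge z\Big)\le2N\exp\Big(-\frac{z^2}{8\sum\alpha_u^2}\Big). \tag{2.3}$$

The next lemma extends the estimates of [6–8] to adapted sequences. It is proved in Appendix A. Write $a\cdot h=\sum_ja_jh_j$.

**Lemma 2.3.1.** *Let $a_1,\dots,a_N\in\mathbb C^N$ be an adapted sequence. Suppose that, given the past, $a_u$ takes at most $N$ values, each of $l_\infty$ norm at most $\alpha$. Put*

$$S_t(h)=\sum_{u\le t}|a_u\cdot h|^2,\qquad\bar S_t(h)=\sum_{u\le t}\mathbb E\big[|a_u\cdot h|^2\mid\text{past}\big].$$

*Let $0<\eta\le1/4$. With probability at least $1-N^{-10}$, for all $t$ and all $h$,*

$$|S_t(h)-\bar S_t(h)|\le O(\eta)\,\bar S_t(h)+O(\eta^{-3}L^3)\,\alpha^2\|h\|_1^2.$$

# CHAPTER 3. LOWER BOUNDS FOR THE ERROR CONSTANTS

## 3.1 Introduction

Fix a real or complex matrix $\Phi$ and numbers $p,k,C,D$. Call a set $T$ of size $s$ *good* if some decoder satisfies (1.2) for all $x$, all $\epsilon\ge0$ and all $\|e\|_2\le\epsilon$. The decoder may depend on $T$ and $\epsilon$.

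With $\epsilon=\|\Phi h\|_2$, the observation $y=0$ is consistent with both $x=h$ and $x=-h$. Any estimate is at distance at least $\|h\|_2$ from one of them. Hence a good set satisfies

$$\|h\|_2^p\le C\|\Phi h\|_2^p+Dk^{p/2-1}\|h_{T^c}\|_p^p\quad\text{for all }h. \tag{3.1}$$

In this chapter $n=M-s+1$.

## 3.2 The Compressibility Constant

**Theorem 3.2.1.** *Let $1\le s\le M<N$. If at least half of the sets of size $s$ are good, then*

$$D\ge\frac{((M+1)/2)^{p/2}\,k^{1-p/2}}{M-s+1}.$$

*Proof.* For each set $U$ of size $M+1$, fix a unit null vector $h$ supported on $U$. Draw $U$ uniformly, and then draw $T\subset U$ uniformly. The set $T$ is uniform, and $\mathbb E\|h_{T^c}\|_2^2=n/(M+1)$. So there is an outcome in which $T$ is good and $\|h_{T^c}\|_2^2\le2n/(M+1)$.

The vector $h_{T^c}$ has at most $n$ nonzero entries. By (3.1) and Hölder's inequality,

$$1\le Dk^{p/2-1}n^{1-p/2}\big(2n/(M+1)\big)^{p/2}.\qquad\square$$

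**Remark 3.2.1.** A general matrix designed for one set $T$ escapes this bound, because it can measure $x_T$ directly. A Fourier matrix cannot always escape it. Let $H\subset G$ be a subgroup of order $M+1$, and let $T\subset H$. For every $\Omega$, some character $\chi$ of $H$ is not the restriction of a member of $\Omega$. The Dirac comb $h=\bar\chi1_H$ is then a null vector, as in [9], and (3.1) gives $D\ge(M+1)^{p/2}k^{1-p/2}/n$.

## 3.3 The Noise Constant

**Theorem 3.3.1.** *Let $1\le s\le M\le N/4$, and let $\|\Phi\|^2\le N/M$, as holds for (2.1). If at least half of the sets of size $s$ are good, then*

$$C^{1/p}\ge\frac{M}{12(M-s+1)}.$$

*Proof.* Draw disjoint sets $T'$ and $U$ of sizes $s-1$ and $4n$ uniformly. Their union has size $M+3n\le N$. Let $U_0$ be the set of $j\in U$ for which $T'\cup\{j\}$ is good. Then $\mathbb E|U_0|\ge2n$.

If $U_0\ne\emptyset$, then $\Phi_{T'}$ is injective by (3.1), so $\Pi_{T'}$ has rank $n$. Let $Y$ have the columns $y_j=e_j-\Phi_{T'}^\dagger\phi_j$ for $j\in U_0$, where the second term is placed on $T'$. By (3.1), $\|y_j\|_2\le C^{1/p}\|\Pi_{T'}\phi_j\|_2$. Also $\|\Pi_{T'}\Phi\|_F^2\le nN/M$. Given $T'$, each other index lies in $U$ with probability at most $8n/N$. Therefore

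$$\mathbb E\|Y\|_F^2\le8C^{2/p}n^2/M.$$

Let $Q$ be the orthogonal projection onto the null vectors supported on $T'\cup U$ if this space has dimension at most $4n$. Let $Q=0$ otherwise. Since $Q$ depends only on the union,

$$\mathbb E\sum_{j\in U}Q_{jj}\le16n^2/M.$$

Suppose $U_0\neq\emptyset$, so that the dimension condition holds. Let the columns of $V$ be an orthonormal basis of the null vectors supported on $T'\cup U_0$. There are at least $|U_0|-n$ of them. Every such null vector satisfies $h=Yh_{U_0}$, so $V=YV_0$, where $V_0$ consists of the rows of $V$ in $U_0$. Hence

$$|U_0|-n\le\operatorname{tr}(V^*YV_0)\le\|Y\|_F\|V_0\|_F\le\|Y\|_F\Big(\sum_{j\in U}Q_{jj}\Big)^{1/2}.$$

The resulting inequality is trivial if $U_0=\emptyset$. Taking expectations and using the Cauchy–Schwarz inequality gives $n\le\sqrt{128}\,C^{1/p}n^2/M$. $\square$

# CHAPTER 4. FOURIER MEASUREMENTS WITH A RANDOM KNOWN SET

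## 4.1 Introduction

In this chapter $\Phi$ is the matrix (2.1). For $|T|=t<M$, define the *reduced matrix*

$$B_T=\Big(\frac{M(N-t)}{N(M-t)}\Big)^{1/2}\Pi_T\Phi_{T^c}.$$

Its RIP is proved by eliminating the known columns one at a time. Kyng and Sachdeva [17] also analyze random elimination through martingales, for graph Laplacians.

The difficulty here is that the fluctuations of the coherence are governed by the coherence itself. A direct estimate loses a factor each time the remaining dimension is halved. To avoid this loss, we also follow the spectral gap of the matrix of squared correlations. The gap controls the fourth moments of the correlations, and these control the fluctuations.

## 4.2 RIP for the Reduced Matrix

**Theorem 4.2.1.** *There are absolute constants $c_0,A_3>0$ with the following property. Let $b\ge1$ and $s+A_3bL^9\le M\le c_0N$. Let $\Omega$ and $T$ be independent uniformly random sets of sizes $M$ and $s$. With probability at least $1-N^{-3}$, every $b$-sparse vector $h$ supported on $T^c$ satisfies*

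$$0.9\|h\|_2^2\le\|B_Th\|_2^2\le1.1\|h\|_2^2.$$

The constants of the proof are fixed in the following order. First $A_0$ comes from Lemma 4.2.1, and $A_1=A_0^2+1$. Next $A_2$ is a large multiple of $A_1$, and $c_0$ is small. Finally $A_3$ is large, which also forces $N$ to be large. Put

$$\Lambda=A_2L^{3/2},\qquad\beta=\frac{\Lambda^3}{\sqrt{M-s}}\le\frac{A_2^3}{\sqrt{A_3}}.$$

Thus $\beta$ is as small as we wish. Constants in $O(\cdot)$ do not depend on $A_1,A_2,A_3,c_0$.

### 4.2.1 The Frequencies

**Lemma 4.2.1.** *With probability at least $1-N^{-5}$, the set $\Omega$ has these properties:*

*(a) $|\phi_i^*\phi_j|\le A_0\sqrt{L/M}$ for $i\ne j$, where $A_0$ is an absolute constant;*

*(b) $|\Omega\cap\chi\Omega|\le M/400$ for every nontrivial character $\chi$;*

*(c) $\big|\|\Phi h\|_2^2-1\big|\le1/50$ for every $b$-sparse unit vector $h$.*

*Proof.* First select the characters independently with probability $M/N$, using indicators $\iota_\omega$. Property (a) follows from (2.2), because $\sum_\omega\iota_\omega\,\omega(j-i)$ has mean zero and variance at most $M$. Property (c) follows from Lemma 2.3.1 with $\alpha=M^{-1/2}$ and a small constant $\eta$.

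For (b), each term of $\sum_\omega\iota_\omega\iota_{\chi\omega}$ shares an indicator with at most two other terms. So the sum splits into three sums of independent indicators, each of mean at most $c_0M$. By the Chernoff bound, each exceeds $M/1200$ with probability at most $2^{-M/1200}$.

The total failure probability is $O(N^{-8})$. Now condition on $|\Omega|=M$, an event of probability at least $1/(N+1)$. $\square$

### 4.2.2 Elimination of the Known Columns

List $T$ in random order, and let $T_t$ consist of its first $t$ elements. At time $t$ put

$$n=n_t=M-t,\qquad\nu=N-t,\qquad\theta=n/\nu\le c_0,\qquad R=B_{T_t}^*B_{T_t}.$$

The matrix $R$ is indexed by the $\nu$ remaining indices. Since $\Phi\Phi^*=(N/M)I$, the matrix $\theta R$ is an orthogonal projection. Its rank is $n$ as long as the eliminated columns are independent, and then $\operatorname{tr}R=\nu$.

Write $R=I+\operatorname{diag}(d)+Z$, where $Z$ has zero diagonal. Then $\sum_id_i=0$. Also $\|Z\|\le1/\theta$, because $\theta R$ and its diagonal part both lie between $0$ and $I$. Define

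$$K_{ij}=\theta|Z_{ij}|^2,\qquad J=\nu^{-1}\mathbf 1\mathbf 1^*,\qquad m_i=\nu\sum_jK_{ij}^2=\frac{n^2}\nu\sum_j|Z_{ij}|^4.$$

Call the time $t$ *regular* if the eliminated columns are independent and

$$\text{(R1) }\ \|K-J\|\le\frac1{100},\qquad\text{(R2) }\ \max_im_i\le A_1L,\qquad\text{(R3) }\ \max_{i,j}|(R-I)_{ij}|\le\frac\Lambda{\sqrt n}.$$

**Lemma 4.2.2.** *Let $s+A_3L^9\le M\le c_0N$, and let $\Omega$ satisfy (a) and (b). With probability at least $1-N^{-5}$, all times $0,\dots,s$ are regular.*

*Proof.* **The initial time.** At time $0$ we have $R=\Phi^*\Phi$, and

$$\frac MN|R_{ij}|^2=\sum_\chi\frac{|\Omega\cap\chi\Omega|}M\cdot\frac{\chi(j-i)}N.$$

The matrices $(\chi(j-i)/N)_{ij}$ are mutually orthogonal projections, and the trivial character gives $J$. So $\|K-J\|\le1/400+c_0\le1/200$. The row sums of $K$ are at most $1$, so (a) gives $m_i\le A_0^2L$ and (R3).

**One step.** Consider a regular time. Let $v$ be the next index, and let $\mathbb E$ denote the average over its $\nu$ possible values. By (R3), $0.99\le R_{vv}\le1.01$, so the new column is independent of the earlier ones. The next matrix is the rescaled Schur complement

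$$R'_{ij}=\gamma\Big(R_{ij}-\frac{Z_{iv}Z_{vj}}{R_{vv}}\Big)\quad(i,j\ne v),\qquad\gamma=\frac{n(\nu-1)}{\nu(n-1)}=1+\frac{1-\theta}{n-1}. \tag{4.1}$$

The identity $R^2=R/\theta$ gives

$$\mathbb E\,Z_{iv}Z_{vj}=\frac{Z_{ij}}n\big(1-\theta(R_{ii}+R_{jj})\big)\quad(i\ne j),\qquad\mathbb E|Z_{iv}|^2=\frac{R_{ii}}n(1-\theta R_{ii}). \tag{4.2}$$

In particular the row sums of $K$ equal $1+O(c_0+\beta)$ and are at most $1.01$, so $\|K\|\le1.01$. Put $\kappa_v=1/R_{vv}-1$. Then $\kappa_v=-d_v+O(\beta|d_v|)$ and $\kappa_v=O(\Lambda/\sqrt n)$. Note also that $m_i\le\Lambda^2$.

Let $\tau$ be the first irregular time, or $s$ if there is none. All martingale differences below are set to zero from time $\tau$ on. Those attached to an index are also set to zero once that index has been eliminated. Matrices are padded with zeros to size $N\times N$.

Inequalities (2.2) and (2.3) are applied for each fixed $t,i,j$, with total failure probability $O(N^{-7})$. We show that outside this event every $t\le\tau$ is regular, which proves the lemma.

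**Proof of (R1).** Let $K^+$ have zero diagonal and off-diagonal entries $\gamma\theta|Z_{ij}-Z_{iv}Z_{vj}/R_{vv}|^2$. By (4.1), the next $K$ is obtained from $K^+$ by deleting row and column $v$. Expanding the square gives

$$K^+=\gamma\big(K-R_{vv}^{-1}X_v+R_{vv}^{-2}Y_v\big).$$

Here $X_v$ is the entrywise real part of $2\theta D_v\bar ZD_v^*$, where $D_v=\operatorname{diag}(Z_{iv})_i$. The matrix $Y_v$ is $\theta^{-1}Ke_ve_v^*K$ with its diagonal removed. Hence

$$\|X_v\|\le2\Lambda^2/n,\qquad\|Y_v\|\le m_v/n\le\Lambda^2/n.$$

By (4.2), $\mathbb EX_v=2K/n+O(c_0/n)$. Since $(K^2)_{ii}=m_i/\nu$, we also have $\mathbb EY_v=K^2/n+O(\beta/n)$. Replacing $R_{vv}$ by $1$ costs $O(\Lambda^3n^{-3/2})=O(\beta/n)$. Therefore

$$\mathbb EK^+=K+\frac{K^2-K}n+O\Big(\frac{c_0+\beta}n\Big).$$

Put $E=K-J$. Then $K^2-K=E^2-E+EJ+JE$, and the row sums give $\|EJ\|=O(c_0+\beta)$. Rescaling $J$ from $1/\nu$ to $1/(\nu-1)$ costs $O(c_0/n)$. So for $u<\tau$, the matrix $E_{u+1}$ is a principal submatrix of

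$$(1-1/n_u)E_u+\Gamma_u/n_u+\Xi_u,$$

where $\|\Gamma_u\|\le10^{-4}+O(c_0+\beta)\le10^{-3}$, and $\Xi_u=K^+-\mathbb EK^+$ has norm $O(\Lambda^2/n_u)$.

Divide by $n_{u+1}=n_u-1$ and iterate. Since $n_t\sum_{u<t}1/(n_un_{u+1})\le1$,

$$\|E_t\|\le\frac1{200}+10^{-3}+\Big\|\sum_{u<t}\frac{n_t}{n_{u+1}}\Xi_u\Big\|.$$

By (2.3), the last term is $O(\Lambda^2\sqrt{L/n_t})=O(\beta)$. This proves (R1).

**Proof of (R2).** For complex numbers,

$$|z-\zeta|^4\le|z|^4-4|z|^2\operatorname{Re}(\bar z\zeta)+8|z|^2|\zeta|^2+3|\zeta|^4.$$

Apply this with $z=Z_{ij}$ and $\zeta=Z_{iv}Z_{vj}/R_{vv}$. If $v\ne i$, the next value of $m_i$ is at most $\nu\sum_j(K_{ij}^+)^2$, and hence at most

$$\tilde m=\gamma^2\big(m_i-4R_{vv}^{-1}f_v+8R_{vv}^{-2}g_v+4\Lambda^6/n^2\big).$$

Here, with $w_j=|Z_{ij}|^2\bar Z_{ij}$,

$$f_v=\frac{n^2}\nu\operatorname{Re}\big(Z_{iv}(Zw)_v\big),\qquad g_v=\frac{n^2}\nu|Z_{iv}|^2\sum_j|Z_{vj}|^2|Z_{ij}|^2.$$

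By (R3) and the row sums, $|f_v|=O(\Lambda^3/\sqrt n)$ and $0\le g_v=O(\Lambda^4/n)$. By (4.2), $\mathbb Ef_v=(1+O(c_0))m_i/n$. From $\|Z\|\le\nu/n$ and $\|w\|_2^2\le\Lambda^2\nu m_i/n^3$ we get

$$\mathbb Ef_v^2\le\Lambda^4m_i/n^2,\qquad\text{so}\qquad|\mathbb E\kappa_vf_v|=O\big(\beta(1+m_i)/n\big).$$

The spectral gap (R1) gives

$$\mathbb Eg_v=\frac\nu n(Ke_i)^*(J+E)(Ke_i)\le\frac{1.01^2+m_i/100}n.$$

Together these estimates yield

$$\mathbb E\tilde m\le\gamma^2\big((1-3.8/n)m_i+9/n\big)\le(1-1/n)m_i+10/n.$$

The difference $\xi_u=\tilde m-\mathbb E\tilde m$ is $O(\beta)$, and its conditional variance is $O(\Lambda^6/n_u^2)=O(\beta^2/n_u)$. Iterating as before and using (2.2), for $i\notin T_t$,

$$m_i(t)\le m_i(0)+10+\sum_{u<t}\frac{n_t}{n_{u+1}}\xi_u\le A_0^2L+10+O(\beta L)\le A_1L.$$

**Proof of (R3).** Put

$$\Delta_{ij}=(\gamma-1)R_{ij}1_{\{v\ne i,j\}}-\gamma Z_{iv}Z_{vj}/R_{vv}.$$

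This equals $R'_{ij}-R_{ij}$ whenever $i$ and $j$ remain. By (R2) and the Cauchy–Schwarz inequality,

$$\mathbb E|Z_{iv}Z_{vj}|^2\le A_1L/n^2. \tag{4.3}$$

Thus $|\Delta_{ij}|=O(\Lambda^2/n)$ and $\mathbb E|\Delta_{ij}|^2=O(A_1L/n^2)$. By (2.2) and (a), for $i,j\notin T_t$,

$$(R(t)-I)_{ij}=O\big(\sqrt{A_1}\,L/\sqrt{n_t}\big)+\sum_{u<t}\mathbb E\Delta_{ij}(u). \tag{4.4}$$

We have $(\gamma-1)(1-1/\nu)=\gamma(1-\theta)/n$. So the leading terms of the drift cancel by (4.2), leaving

$$\mathbb E\Delta_{ij}=O\big(|(R-I)_{ij}|/\nu\big)-\gamma\,\mathbb E\,\kappa_vZ_{iv}Z_{vj}. \tag{4.5}$$

First consider the diagonal. There the last term is $-\gamma(K\kappa)_i/n$. Since $Jd=0$, (R1) gives $\|K\kappa\|_2\le(0.01+O(\beta))\|d\|_2$. Hence the vector $(\mathbb E\Delta_{ii})_i$ has norm at most $\|d\|_2/(10n)$.

Let $\sigma=\max_{t\le\tau}\sqrt{n_t/N}\,\|d(t)\|_2$. Using (4.4) and $\sum_{u<t}n_u^{-3/2}\le2n_t^{-1/2}$, we find $\sigma\le O(\sqrt{A_1}L)+\sigma/5$. Therefore $\sigma=O(\sqrt{A_1}L)$.

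Since $\nu\ge N/2$, we have $\mathbb E\kappa_v^2=O(\sigma^2/n)$. Now (4.3) and (4.5) give, for all $i,j$,

$$|\mathbb E\Delta_{ij}|=O\big(c_0\Lambda+A_1L^{3/2}\big)\,n^{-3/2}.$$

Substitution into (4.4) bounds $|(R(t)-I)_{ij}|$ by $O(c_0\Lambda+A_1L^{3/2})/\sqrt{n_t}$. This is at most $\Lambda/\sqrt{n_t}$ by the choice of $A_2$ and $c_0$. $\square$

### 4.2.3 Proof of Theorem 4.2.1

Fix $\Omega$ satisfying (a)–(c). At each step before $\tau$, let $a$ be row $v$ of $Z$ multiplied by $\sqrt{\gamma/R_{vv}}$. Let $a=0$ afterwards. Apply Lemma 2.3.1 to this sequence, with $\alpha=2\Lambda/\sqrt{M-s}$ and $\eta=c_0/L$. Assume its conclusion and that of Lemma 4.2.2.

Let $h$ be a $b$-sparse unit vector supported on $T^c$. Put $q_t=h^*R(t)h$ and $\bar q=\max_{t\le s}q_t$. No eliminated index lies in the support of $h$, so (4.1) gives

$$q_{u+1}-q_u=(\gamma-1)q_u-|a\cdot h|^2.$$

We have $\|Rh\|_2^2=q_u/\theta$ and $\|(R-Z)h\|_2\le1.01$. Hence $\theta\|Zh\|_2^2=q_u+O(\sqrt\theta(1+q_u))$, and

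$$\mathbb E|a\cdot h|^2=(\gamma-1)q_u+O\Big(\frac{\sqrt\theta}n+\frac\Lambda{n^{3/2}}\Big)(1+q_u).$$

Over all steps, $\sum\sqrt\theta/n=O(\sqrt{c_0})$, $\sum\Lambda n^{-3/2}=O(\beta)$ and $\sum1/n\le L$. Since $\|h\|_1^2\le b$, Lemma 2.3.1 gives, for every $t\le s$,

$$|q_t-q_0|\le O(\sqrt{c_0}+\beta)(1+\bar q)+O\Big(\frac{A_2^2\,bL^9}{c_0^3(M-s)}\Big)\le\frac{2+\bar q}{100}.$$

By (c), $|q_0-1|\le1/50$. It follows that $\bar q\le1.06$ and $|q_s-1|\le0.1$. The total failure probability is less than $N^{-3}$. $\square$

## 4.3 Stability of $l_p$ Minimization

**Theorem 4.3.1.** *There are absolute constants $c_0,A>0$ with the following property. Let*

$$s+AkL^9\le M\le c_0N,$$

*and let $\Omega$ and $T$ be independent uniformly random sets of sizes $M$ and $s$. With probability at least $1-N^{-2}$, for all $0<p\le1$, all $x\in\mathbb C^N$ and all $\|e\|_2\le\epsilon$, every solution of (1.1) obeys (1.2) with*

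$$C=5\Big(\frac{\sqrt{AL^9}\,M}{M-s}\Big)^p,\qquad D=5AL^9\,\frac{M^{p/2}k^{1-p/2}}{M-s}.$$

Both constants agree with the lower bounds of Chapter 3 up to a factor $O(L^9)$.

*Proof.* Take $A=50A_3$ and $b=\lfloor(M-s)/(2A_3L^9)\rfloor$. Then $b\ge25k$ and $b\ge(M-s)/(AL^9)$.

Order $T$ at random and cut it into $\lceil s/b\rceil$ consecutive blocks $W$ of size at most $b$. Each set $T\setminus W$ is again uniformly distributed. By Theorem 4.2.1 and a union bound, with probability at least $1-N^{-2}$, the matrix $B_T$ and all the matrices $B_{T\setminus W}$ have $\delta_{2b}\le0.1$. Assume this event.

Let $h=\hat x-x$, so that $\|\Phi h\|_2\le2\epsilon$. Split $T^c$ into blocks $S_1,S_2,\dots$ of size $b$, in decreasing order of $|h_j|$. The last block may be smaller. Comparing each block with the preceding one gives

$$\sum_{j\ge2}\|h_{S_j}\|_2\le b^{1/2-1/p}\sum_{j\ge1}\|h_{S_j}\|_p\le\mu,\qquad\text{where }\mu=b^{1/2-1/p}\|h_{T^c}\|_p.$$

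Put $\epsilon'=\epsilon\sqrt{M/(M-s)}$. Since $\Pi_{T\setminus W}$ annihilates the columns in $T\setminus W$, we have $\|B_{T\setminus W}h_{W\cup T^c}\|_2\le2\epsilon'$. The RIP therefore gives, for each block $W$ and for $W=\emptyset$,

$$\|h_{W\cup S_1}\|_2\le1.11\mu+2.11\epsilon'. \tag{4.6}$$

Let $T_0$ be the support of $r_k$. Minimality of $\hat x$ gives

$$\|h_{T^c}\|_p^p\le2\|h_{T_0}\|_p^p+2\|r-r_k\|_p^p.$$

Also $\|h_{T_0}\|_p^p\le k^{1-p/2}\|h_{S_1}\|_2^p$ and $(k/b)^{1-p/2}\le1/5$. By (4.6),

$$\mu^p\le\tfrac25\big(1.11\mu^p+2.11(\epsilon')^p\big)+2b^{p/2-1}\|r-r_k\|_p^p,$$

so $\mu^p\le2(\epsilon')^p+4b^{p/2-1}\|r-r_k\|_p^p$.

Finally, add the squares of (4.6) over all $W$, including $W=\emptyset$, and add the remaining part of $h_{T^c}$. This gives $\|h\|_2^2\le(s/b+3)(1.11\mu+2.11\epsilon')^2$. Since $s+3b\le M$,

$$\|h\|_2^p\le5(M/b)^{p/2}\big((\epsilon')^p+b^{p/2-1}\|r-r_k\|_p^p\big).$$

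The lower bound on $b$ yields the stated constants. $\square$

**Theorem 4.3.2.** *Under the hypotheses of Theorem 4.3.1, the following holds with probability at least $1-N^{-2}$. For every $0<p\le1$, every $x$ with at most $k$ nonzero entries outside $T$ is the unique solution of (1.1) with $y=\Phi x$ and $\epsilon=0$.*

*Proof.* Both terms on the right of (1.2) vanish. $\square$

**Remark 4.3.1.** Exact recovery of all these signals needs $M\ge s+2k$, since the columns in $T$ together with any $2k$ others must be independent. So the overhead in Theorem 4.3.2 is optimal up to a factor $O(L^9)$.

**Remark 4.3.2.** Let $k\le s$. By Theorem 3.2.1, a bounded $D$ requires $M-s+1$ to be at least of order $s^{p/2}k^{1-p/2}$. Since $M^{p/2}\le s^{p/2}+(M-s)^{p/2}$, Theorem 4.3.1 gives $D\le1$ with an overhead $O(s^{p/2}k^{1-p/2}L^9+kL^{18})$.

**Remark 4.3.3.** Suppose the columns of $\Phi$ are permuted uniformly at random, as in the scrambled Fourier and Hadamard ensembles [18]. Then Theorems 4.3.1 and 4.3.2 hold for each fixed set $T$, because its image is uniform.

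**Remark 4.3.4.** Without such a permutation, the theorems do not extend to every $T$. Take $T=H\setminus\{0\}$ for a subgroup $H$, and $k=1$. By the null vector of Remark 3.2.1, exact recovery requires all $s+1$ characters of $H$ to occur as restrictions of members of $\Omega$. For random $\Omega$ and $N\ge s^2$, this is the coupon collector obstruction of [9], which requires $M$ of order $s\log s$.

# CHAPTER 5. CONCLUSION

The two constants in the error bound of [1] were studied as the number of measurements approaches the size of the known set. Chapter 3 gave lower bounds for all decoders. Chapter 4 showed that, for a uniformly random known set and $s+Ak\log^9N\le M\le c_0N$, random Fourier measurements attain them up to logarithmic factors and give exact recovery. For $p=1$ the decoder is a convex program. For $p<1$ the results concern global minimizers, as in [1].

The exponent $9$ and the absolute constants have not been optimized, so the upper bounds are of asymptotic interest. One question is left open: whether, for every set $T$, frequencies chosen with knowledge of $T$ give exact recovery from $s+k\,\mathrm{polylog}\,N$ measurements without a permutation.

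# LIST OF REFERENCES

[1] T. İnce. (2012). *Nonconvex $l_p$ Minimization for Compressed Sensing under General Perturbations*. Ph.D. thesis, University of Gaziantep.

[2] T. Ince, A. Nacaroglu, and N. Watsuji. (2013). Nonconvex compressed sensing with partially known signal support. *Signal Processing*, 93, 338–344.

[3] R. von Borries, C. J. Miosso, and C. Potes. (2007). Compressed sensing using prior information. *Proc. IEEE CAMSAP*, 121–124.

[4] N. Vaswani and W. Lu. (2010). Modified-CS: Modifying compressive sensing for problems with partially known support. *IEEE Trans. Signal Process.*, 58, 4595–4607.

[5] L. Jacques. (2010). A short note on compressed sensing with partially known signal support. *Signal Processing*, 90, 3308–3312.

[6] M. Rudelson and R. Vershynin. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 61, 1025–1045.

[7] J. Bourgain. (2014). An improved estimate in the restricted isometry problem. *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2116, 65–70.

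[8] I. Haviv and O. Regev. (2016). The restricted isometry property of subsampled Fourier matrices. *Proc. SODA*, 288–297.

[9] E. J. Candès, J. Romberg, and T. Tao. (2006). Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. *IEEE Trans. Inform. Theory*, 52, 489–509.

[10] Y. Wang and W. Yin. (2010). Sparse signal reconstruction via iterative support detection. *SIAM J. Imaging Sci.*, 3, 462–491.

[11] H. Mansour and R. Saab. (2014). Recovery analysis for weighted $\ell_1$-minimization using a null space property. arXiv:1412.1565.

[12] A. S. Bandeira, K. Scheinberg, and L. N. Vicente. (2013). On partial sparse recovery. arXiv:1304.2809.

[13] J. A. Tropp. (2008). On the conditioning of random subdictionaries. *Appl. Comput. Harmon. Anal.*, 25, 1–24.

[14] B. Farrell. (2011). Limiting empirical singular value distribution of restrictions of discrete Fourier transform matrices. *J. Fourier Anal. Appl.*, 17, 733–753.

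[15] D. A. Freedman. (1975). On tail probabilities for martingales. *Ann. Probab.*, 3, 100–118.

[16] J. A. Tropp. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 389–434.

[17] R. Kyng and S. Sachdeva. (2016). Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. *Proc. FOCS*, 573–582.

[18] T. T. Do, L. Gan, N. H. Nguyen, and T. D. Tran. (2012). Fast and efficient compressive sensing using structurally random matrices. *IEEE Trans. Signal Process.*, 60, 139–154.

# APPENDIX A. PROOF OF LEMMA 2.3.1

The proof uses Maurey's sampling argument at dyadic scales, in the manner of [7, 8]. Normalize $\alpha=1$ and $\|h\|_1=1$. Then $h$ lies in the convex hull of the $4N$ points $\pm2e_j$ and $\pm2\mathrm ie_j$.

For $\rho=1,\tfrac12,\dots,2^{-\lceil\log_2N\rceil}$, let $\mathcal N_\rho$ be the set of averages of $\lceil A_4L/(\eta\rho)^2\rceil$ of these points, where $A_4$ is a large absolute constant. These sets are deterministic, and $\log|\mathcal N_\rho|=O(L^2/(\eta\rho)^2)$. Put

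$$\psi_\rho(z)=\min(|z|,2\rho)^2-\min(|z|,\rho)^2.$$

This function is nondecreasing in $|z|$, vanishes for $|z|\le\rho$, and is at most $3\rho^2$. For $|z|\le2$,

$$|z|^2-N^{-2}\le\sum_\rho\psi_\rho(z)\le|z|^2. \tag{A.1}$$

Fix $h'\in\mathcal N_\rho$. Let $Y_u=\psi_\rho(a_u\cdot h')$, and let $\bar Y_u$ be its conditional mean. For $\lambda=\pm\eta/(3\rho^2)$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ shows that

$$\exp\Big(\lambda\sum_{u\le t}(Y_u-\bar Y_u)-|\lambda|\eta\sum_{u\le t}\bar Y_u\Big)$$

is a supermartingale. Apply Markov's inequality and a union bound. With probability at least $1-N^{-10}$, for all $t$, $\rho$ and $h'\in\mathcal N_\rho$,

$$\Big|\sum_{u\le t}(Y_u-\bar Y_u)\Big|\le\eta\sum_{u\le t}\bar Y_u+O(\eta^{-3}L^2). \tag{A.2}$$

Fix an outcome for which (A.2) holds. Let $\mathcal A$ be the union of the supports of the conditional laws along this outcome, so that $|\mathcal A|\le N^2$.

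Sample points independently from the convex combination representing $h$, and average them. By Hoeffding's inequality and a union bound over $\mathcal A$, some $h_\rho\in\mathcal N_\rho$ satisfies $|a\cdot(h-h_\rho)|\le\eta\rho$ for all $a\in\mathcal A$. Since $\psi_\rho$ is monotone and vanishes on $|z|\le\rho$,

$$\psi_\rho\big((1-\eta)\,a\cdot h\big)\le\psi_\rho(a\cdot h_\rho)\le\psi_\rho\big((1-\eta)^{-1}a\cdot h\big).$$

By (A.1), for every $a\in\mathcal A$,

$$(1-\eta)^2|a\cdot h|^2-N^{-2}\le\sum_\rho\psi_\rho(a\cdot h_\rho)\le(1-\eta)^{-2}|a\cdot h|^2.$$

This comparison applies both to the realized vectors $a_u$ and inside the conditional means. Adding (A.2) with $h'=h_\rho$ over the $O(L)$ values of $\rho$ proves the lemma. $\square$
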